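# SOME NONCONVERGENCE THEORY FOR ITERATIVE LEAST SQUARES IN THE SEMIPARAMETRIC BINARY RESPONSE MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the long-run behavior of the iterative least squares procedure of Dominitz and Sherman in a binary response model with bounded regressors and errors. With probability tending to one, the sample mapping has no fixed point near the true parameter, and every sequence of iterates started there oscillates forever. The amplitude of the oscillation is $k^{-2}n^{o(1)}$, where $k$ is the number of nearest neighbors and $n$ is the sample size. For the recommended choice $k\propto n^{3/4}$, this is $n^{-3/2+o(1)}$. Consequences for stopping rules are also given.

## 1. Introduction

An iterative estimator is commonly described as the fixed point of a sample mapping and computed by iterating until successive values agree. Dominitz and Sherman (2005), hereafter DS, show that consistency does not require such a fixed point. It is enough that the sample mapping be uniformly close to a population contraction. Their main example is an iterative least squares (ILS) procedure for the semiparametric binary response model, whose sample mapping is built from nearest neighbor averages and is discontinuous.

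That theory does not say what the ILS iterates do in a given sample as iteration continues. In the DS simulations, they nearly always oscillated when $n=1000$ and nearly always met the convergence criterion when $n=5000$. DS suspected a lack of smoothness at the smaller sample size. Does the procedure converge in large samples? If not, how large is the oscillation?

This paper answers both questions for bounded regressors and errors. With probability tending to one, the ILS mapping has no fixed point in a fixed ball around the true parameter. After $O(\ln n)$ iterations, all sequences started in this ball lie in a common set of diameter $k^{-2}n^{o(1)}$. Every one of them continues to take steps of that order forever. The lower bound holds simultaneously for all starting values in the ball, including those chosen after seeing the data.

The reason is that, near the true parameter, the ILS mapping is almost a translation on each region where the ordering of the index values is constant. All of its contraction comes from its jumps. These average out to a contraction over distances much larger than $k^{-2}$, and act as noise over much smaller distances.

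Oscillation has long been observed in the related procedure of Buckley and James (1979) for censored regression; see Currie (1996). Wang and Zhou (1995) introduced ILS for binary responses, using isotonic regression. Existing theory handles discontinuity in several ways. Pastorello, Patilea, and Renault (2003) exclude it by assumption. Groeneboom and Hendrickx (2018) replace roots by zero crossings. Cheng (2013) and Forneron (2023) bound from above the numerical error of Newton-type procedures for nonsmooth problems, with best bounds of order $n^{-3/4}$. For the ILS mapping, DS obtain an $o_p(1)$ bound. We know of no earlier result on whether this mapping has a fixed point, and no lower bound on its oscillation.

Section 2 gives deterministic conditions for upper and lower bounds on oscillation. Section 3 verifies them for ILS and states the main result, Theorem 7. Section 4 revisits the DS simulations, and Section 5 concludes. All proofs are in the appendix.

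## 2. Theory

Let $M$ map a set $B_0\subset\mathbb R^d$ into itself, and write $M^i$ for its $i$-fold composition. We call $S(x)=M(x)-x$ the step at $x$. No continuity is assumed. The upper bound uses the same recursion as Theorem 1 of DS.

LEMMA 1: *Let $B_1\subseteq B_0$, $0\le c<1$, and $h>0$. If*

*(i) $M(B_1)\subseteq B_1$ and $M^m(B_0)\subseteq B_1$*

*(ii) $|M(x)-M(y)|\le c|x-y|+h$ for $x,y\in B_1$*

*then all iterates of order at least $m+i$ lie in $M^i(B_1)$, which has diameter at most $c^i\operatorname{diam}B_1+h/(1-c)$.*

A lower bound must exclude small cycles of every period, as well as small aperiodic orbits. We reduce this to a statement about a bounded number of points, using a variant of the pseudo-orbits of Conley (1978).

DEFINITION. *Let $0<\rho\le r_0/6$. A chain of length $L$ is a sequence $z_1,\dots,z_{L+1}$ in $B_0$ such that $z_1,\dots,z_L$ are pairwise at least $\rho$ apart and, for $i\le L$,*
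$$|S(z_i)|\le r_0,\qquad |M(z_i)-z_{i+1}|\le 6\rho .$$
*The chain is closed if $L\ge2$ and $z_{L+1}=z_1$.* □

THEOREM 2: *Let $\sigma>0$ and let $L_0\ge2$ be an integer. If*

*(i) $|S(x)|\ge\sigma$ for all $x\in B_0$*

*(ii) $|S(x)-S(y)|\le\sigma/2$ whenever $|x-y|$, $|S(x)|$, and $|S(y)|$ are less than $\rho$*

*(iii) there is no chain of length $L_0$ and no closed chain of length at most $L_0$*

*then every stretch of at least $(L_0+1)(2\rho/\sigma+2)$ consecutive steps of any orbit contains a step longer than $r_0$.*

REMARK 1. For a random mapping, condition (iii) can be checked by bounding the expected number of chains. No description of the cycles or their periods is needed.

## 3. An Application to Iterative Least Squares

Consider the model $Y=\mathbf 1\{u\le V+W'\beta_0\}$, where $V$ is the regressor whose coefficient is normalized to one, $W\in\mathbb R^d$, and the intercept is absorbed into $u$. Write $T(\phi)=V+W'\phi$.

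Given $\phi$, label the observations so that their index values satisfy $t_1\le\dots\le t_n$, breaking ties by any rule. Let $\Delta_j=t_j-t_{j-1}$, with $\Delta_1=\Delta_{n+1}=0$. Let $\hat F_j$ be the average of $Y_{j-k},\dots,Y_{j+k}$. For the first $k$ ranks use $Y_j,\dots,Y_{j+k}$ instead, and for the last $k$ use $Y_{j-k},\dots,Y_j$. Define
$$A_j=\sum_{i\le j}\hat F_i\Delta_i,\qquad A_j^*=\sum_{i\ge j}(1-\hat F_i)\Delta_{i+1},\qquad \hat u_j=t_j-Y_j\frac{A_j}{\hat F_j}+(1-Y_j)\frac{A_j^*}{1-\hat F_j},$$
omitting the term whose leading factor is zero. With $\bar W$ and $\hat\Sigma$ the sample mean and covariance matrix of $W$, the ILS mapping of DS for the slopes is¹
$$\hat M_n(\phi)=\phi-\hat\Sigma^{-1}\Psi(\phi),\qquad \Psi(\phi)=n^{-1}\sum_{j=1}^n(W_j-\bar W)\hat u_j .$$
The iterates are $\hat\beta_n^i=\hat M_n(\hat\beta_n^{i-1})$. We maintain the following assumptions.

A0. The observations are iid, and $u$ is independent of $(V,W)$.

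A1. $u$ has cdf $F$ and a log-concave density $f$, which is positive and Lipschitz on a compact interval $[u_-,u_+]$ and zero elsewhere.

A2. $(V,W)$ has a Lipschitz density with compact support. The density of $T(\beta_0)$ is positive on $[u_-,u_+]$. Also, $\mathbb EW=0$ and $\operatorname{Var}W=I_d$.

A3. $k\propto n^\kappa$ with $2/3<\kappa<1$.

A1 covers uniform, truncated normal, and truncated logistic errors. DS take the error and the index to have unbounded support, but note that this is for ease of exposition. The moment conditions in A2 are a choice of coordinates. A3 includes the DS choice $\kappa=3/4$.

For $u_-<t<u_+$, let
$$w(t)=\frac{\int_{-\infty}^tF}{F(t)}+\frac{\int_t^\infty(1-F)}{1-F(t)},\qquad H=\mathbb E\big[f(T)w(T)\operatorname{Var}(W\mid T)\big],\quad T=T(\beta_0).$$
Log-concavity passes from $f$ to $F$ and $1-F$. Hence $f(t)\int_{-\infty}^tF\le F(t)^2$, and similarly in the other tail. So $0<fw\le1$, and the eigenvalues of $H$ lie in $(0,1]$.

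Define
$$b=k/n,\qquad \gamma=\tfrac14\min\{3\kappa/2-1,\ 1-\kappa\},\qquad \tau=n^{-\gamma}.$$
Let $B_0$ be a sufficiently small fixed closed ball centered at $\beta_0$, and $B_1$ the concentric ball of radius $\tau^2b$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-p})$ for every $p$.

The first lemma shows that $\hat M_n$ contracts down to the scale $k^{-2}$.

LEMMA 3: *Fix $0<\epsilon\le\gamma$. For a constant $C$, w.o.p.,*

*(i) $|\Psi(\phi)-H(\phi-\beta_0)|\le C|\phi-\beta_0|^2+\tau^3b$ for all $\phi\in B_0$*

*(ii) $|\Psi(y)-\Psi(x)-H(y-x)|\le n^{-\epsilon/3}\big(|y-x|+n^\epsilon k^{-2}\big)$ for all $x,y\in B_1$.*

Call an ordering $\pi$ of the observations *admissible* at $\phi$ if it sorts the index values at $\phi$. Holding $\pi$ fixed in the formulas above gives affine functions $\hat u_j^\pi(\cdot)$ and $\Psi^\pi(\cdot)$ on $\mathbb R^d$. Let $J^\pi$ be the derivative of $\Psi^\pi$. One might expect $J^\pi$ to estimate $H$, but it tends to zero.

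LEMMA 4: *W.o.p., $\|J^\pi\|\le\tau^3$ for every $\pi$ admissible at some point of $B_1$.*

The next two lemmas supply the conditions of Theorem 2. In both, $\rho=n^{-2+\eta}$.

LEMMA 5: *For each sufficiently small $\eta>0$, with probability tending to one,*

*(i) $|\Psi(\phi)|\ge n^{-2-3\eta}$ for all $\phi\in B_0$*

*(ii) $|\Psi(z)-\Psi(\tilde z)|\le\tau\rho$ for all $z,\tilde z\in B_0$ with $|z-\tilde z|\le\rho$ and $|\Psi(z)|,|\Psi(\tilde z)|\le2\rho$.*

LEMMA 6: *Fix $0<\epsilon\le\gamma$ and an integer $L_0>16d/\epsilon$. Let $r_0=n^{-\epsilon}k^{-2}$. For each sufficiently small $\eta>0$, with probability tending to one, $\hat M_n$ has no chain of length $L_0$ and no closed chain of length at most $L_0$.*

Combining these results gives our main theorem.

THEOREM 7: *Suppose A0 through A3 hold. There are a closed ball $B_0$ centered at $\beta_0$ and a constant $C$ such that, for each $\epsilon>0$, with probability tending to one, $\hat M_n$ maps $B_0$ into itself and the following hold.*

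*(i) $\hat M_n$ has no fixed point in $B_0$. In fact, $\inf_{\phi\in B_0}|\hat M_n(\phi)-\phi|\ge n^{-2-\epsilon}$.*

*(ii) A single set of diameter at most $n^\epsilon k^{-2}$ contains $\hat\beta_n^i$ for every $\hat\beta_n^0\in B_0$ and every $i\ge C\ln n$.*

*(iii) For every $\hat\beta_n^0\in B_0$ and every $i\ge0$,*
$$\max_{i\le j\le i+n^\epsilon}|\hat\beta_n^{j+1}-\hat\beta_n^j|>n^{-\epsilon}k^{-2}.$$

*In particular, uniformly over starting values in $B_0$,*
$$\limsup_{i\to\infty}|\hat\beta_n^{i+1}-\hat\beta_n^i|=k^{-2}n^{o_p(1)}.$$

REMARK 2. The exponent has a simple heuristic explanation. Moving $\phi$ a distance $h$ causes about $n^2h$ pairs of observations to exchange ranks. Each exchange moves $\Psi$ by about $1/(nk)$, with a nearly symmetric sign. The resulting noise, $\sqrt h/k$, balances the drift $h$ at $h=k^{-2}$. The noise is a sum over random hyperplanes, as in Chentsov's (1957) construction of Lévy's Brownian motion. The proof of Lemma 6 establishes a discrete form of the local nondeterminism that Pitt (1978) proved for that process.

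REMARK 3. Consider stopping when a step falls below a tolerance. A tolerance of at least $n^\epsilon k^{-2}$ is met within $O(\ln n)$ iterations. If it is also $o(n^{-1/2})$, Lemma 3 shows that all points of $B_0$ meeting it agree to $o(n^{-1/2})$, so the oscillation is statistically harmless. A tolerance below $n^{-\epsilon}k^{-2}$ can be met only temporarily, and one below $n^{-2-\epsilon}$ is never met.

REMARK 4. Theorem 4 of DS on limiting distributions requires the sample mapping to be an asymptotic contraction. DS apply it only to their second-stage Newton-Raphson estimator. Part (i) shows that, under our assumptions, this requirement fails for ILS itself.

## 4. The Simulations Revisited

DS stop when the largest relative change in a component is below $10^{-4}$. Table 1 sets their results beside the inverse square of the number of responses in a window.

**Table 1: Convergence Statistics Reported by DS**

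| Errors | $n$ | $k$ | $(2k+1)^{-2}$ | Criterion satisfied |
|---|---|---|---|---|
| $\chi^2(1)$ | 1000 | 25 | $3.8\times10^{-4}$ | 3% |
| $\chi^2(3)$ | 1000 | 25 | $3.8\times10^{-4}$ | 1% |
| $\chi^2(3)$ | 5000 | 85 | $3.4\times10^{-5}$ | 97% |

The tolerance lies between the two values of $(2k+1)^{-2}$. DS also report that the oscillation at $n=1000$ is in the third or fourth decimal place. This suggests that at $n=5000$ it has merely fallen below the tolerance. The comparison is informal, since their design is unbounded and Theorem 7 does not determine constants.

## 5. Summary

For bounded regressors and errors, the ILS mapping contracts at scales above $k^{-2}$ but has no fixed point near the true parameter. Its iterates reach the scale $k^{-2}$ in logarithmically many steps and oscillate at that scale forever. The upper and lower bounds match up to factors $n^{o(1)}$. We have not removed those factors, nor treated unbounded designs with trimming or the range $\kappa\le2/3$.

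## NOTES

1. DS also iterate on an intercept and trim extreme index values. With bounded regressors, their trimming functions equal one on any bounded parameter set once $n$ is large. Adding a constant to the index then adds the same constant to each $\hat u_j$. So the slopes evolve by $\hat M_n$, and the updated intercept is a function of the current slopes, bounded by Lemma 1A(ii). Their prewhitening is a linear change of coordinates.

## APPENDIX

PROOF OF LEMMA 1. The sets $M^i(B_1)$ decrease, and their diameters satisfy $D_{i+1}\le cD_i+h$. □

PROOF OF THEOREM 2. Suppose all steps in such a stretch have length at most $r_0$. Call an iterate slow if its step is shorter than $\rho$, and fast otherwise. Since there is no closed chain of length two,

(∗) no two points with steps of length at most $3\rho$ are at a distance in $[\rho,3\rho]$.

By (∗), a run $y_0,\dots,y_m$ of consecutive slow iterates stays at distance less than $\rho$ from $y_0$. Conditions (i) and (ii) then give
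$$\rho>|y_m-y_0|\ge m|S(y_0)|-m\sigma/2\ge m\sigma/2.$$
Thus the stretch contains at least $L_0+1$ fast iterates. List the first of them as $z_1,\dots,z_{L_0+1}$. Then $|M(z_i)-z_{i+1}|\le2\rho$.

We also have $|z_i-z_{i+1}|\ge\rho$. Otherwise $M(z_i)$ differs from $z_{i+1}$, so it is slow, and the pair $z_i,M(z_i)$ violates (∗).

If $z_1,\dots,z_{L_0}$ are pairwise at least $\rho$ apart, we have a chain of length $L_0$. If not, take the least $m$ such that $|z_m-z_l|<\rho$ for some $l<m$. Then $l\le m-2$, and $z_l,\dots,z_{m-1},z_l$ is a closed chain. Either case contradicts (iii). □

We now fix notation for the remaining proofs. Let $K=2k+1$ and $\theta=\phi-\beta_0$. Constants $c,C>0$ do not depend on $n$ and may change from line to line. The symbol $\asymp$ means equality up to such constants. We write $X\prec a$, or $X=O_\prec(a)$, if for every $\eta>0$, $|X|\le n^\eta a$ w.o.p. These statements are uniform in nonrandom parameters, so polynomially many may be combined. By A3,
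$$b\le C\tau^4,\qquad k^{-1/2}\le C\tau^4b,\qquad n^2/k^3\le C\tau^8.\tag{1}$$

We use two concentration inequalities. A function of independent variables that changes by at most $c_j$ with the $j$th variable is within $O_\prec((\sum c_j^2)^{1/2})$ of its mean (McDiarmid, 1989). A martingale with bounded increments and total conditional variance at most $v$, where $v\ge1$, is $O_\prec(\sqrt v)$ (Freedman, 1975).

A star denotes the mirror image obtained by reversing the order and replacing $Y$ by $1-Y$. Every estimate below has a mirror version. Estimates stated on $B_1$ also hold on the concentric ball of twice the radius. Almost surely, no $\phi$ has more than $(d+1)!$ admissible orderings, so ties change counts by $O(1)$.

Let $G_\phi$ and $g_\phi$ be the cdf and density of $T(\phi)$. Let $F_\phi(t)$ and $m_\phi(t)$ be the means of $Y$ and $W$ given $T(\phi)=t$. Choose a compact interval $I$ with $[u_-,u_+]$ in its interior, and take $B_0$ small enough that $g_\phi\ge c$ near $I$ and $F_\phi$ is constant near the ends of $I$. Near $I$, the conditional density of $W$ is bounded and Lipschitz in $(t,\phi)$. So are $F_\phi$ and $m_\phi$. On $I$, put
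$$\bar F_\phi(t)=\frac1{2b}\int_{-b}^bF_\phi\big(G_\phi^{-1}(G_\phi(t)+v)\big)\,dv .$$
Extend $F_\phi$ and $\bar F_\phi$ by zero to the left of $I$ and by one to the right. Define
$$\bar A_\phi(t)=\int_{-\infty}^t\bar F_\phi,\qquad \bar R_\phi(t)=\mathbb E\,\frac{WY\mathbf 1\{T(\phi)>t\}}{\bar F_\phi(T(\phi))},\qquad q_j=\frac{Y_j}{\hat F_j}+\frac{1-Y_j}{1-\hat F_j},$$
$$R_i=\frac1n\sum_{j>i}(W_j-\bar W)\frac{Y_j}{\hat F_j},\qquad R_i^*=\frac1n\sum_{j\le i}(W_j-\bar W)\frac{1-Y_j}{1-\hat F_j}.$$
Finally, let $\lambda(t)=b+|t-u_-|$, $\lambda^*(t)=b+|t-u_+|$, and $\ell_j=\min\{\lambda(t_j),\lambda^*(t_j)\}$.

LEMMA 1A: *The following hold w.o.p., simultaneously over $\phi$, admissible orderings, and ranks.*

*(i) For $\phi\in B_0$ and $t_j\in I$,*
$$\Delta_j\prec\frac1n,\quad G_\phi(t_j)-\frac jn\prec n^{-1/2},\quad G_\phi(t_{j\pm k})-G_\phi(t_j)\mp b\prec\frac{\sqrt k}n,\quad \hat F_j-\bar F_\phi(t_j)\prec k^{-1/2}.$$
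*For $t_j\notin I$, $\hat F_j=\bar F_\phi(t_j)\in\{0,1\}$.*

*(ii) For $\phi\in B_0$, the sum of $q_j$ over any $k$ consecutive ranks is at most $Ck$.*

*(iii) For $\phi\in B_1$ and $t_j\ge u_--\tau b$, and in particular whenever $Y_j=1$,*
$$\hat F_j\asymp\lambda(t_j),\qquad A_j\asymp\lambda(t_j)^2,\qquad A_j-\bar A_\phi(t_j)\prec\lambda(t_j)k^{-1/2}.$$

*(iv) For $\phi\in B_1$, $R_j-\bar R_\phi(t_j)\prec k^{-1/2}$.*

PROOF. Let $Z$ be $1$, $Y$, or a component of $W$ or $WY$, and let $\mathbb E_n$ denote a sample average. Apply Bernstein's inequality on a grid of mesh $1/n$ for $\phi$ and the endpoints of an interval $U$, and bracket between grid points. This gives, simultaneously in $\phi$ and $U$,
$$(\mathbb E_n-\mathbb E)Z\mathbf 1\{T(\phi)\in U\}\prec\big(n^{-1}\mathbb EZ^2\mathbf 1\{T(\phi)\in U\}\big)^{1/2}+n^{-1}.\tag{2}$$
Part (i) follows by taking $U$ to be a spacing, a half-line, a half-window, or a window.

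For (ii), a block of $k$ consecutive ranks lies in the symmetric window of each of its members. If it contains $m$ ones, then $\hat F_j\ge m/K$ there, so $\sum Y_j/\hat F_j\le K$. The zeros are treated in the same way. Ranks with one-sided windows have $q_j=1$.

Since $f$ is bounded above and below on its support and $|\theta|\le\tau^2b$, we have $\bar F_\phi\asymp\lambda$ and $\bar A_\phi\asymp\lambda^2$ on the range in (iii). Both $\hat F$ and $\bar F_\phi$ vanish to the left of $u_--Cb$. So (iii) follows from (i) and (1).

For (iv), dropping $\bar W$ costs $O_\prec(n^{-1/2})$. By (ii), $n^{-1}\sum q_j/\lambda(t_j)\le C\ln n$, so replacing $\hat F_j$ by $\bar F_\phi(t_j)$ costs $O_\prec(k^{-1/2})$. By (2), $(\mathbb E_n-\mathbb E)WY\mathbf 1\{T(\phi)\le t\}\prec\lambda(t)n^{-1/2}$. Integrate this by parts against $1/\bar F_\phi$, whose derivative is $O(\lambda^{-2})$, to finish. □

PROOF OF LEMMA 3(i). Let $\delta=|\theta|+b$ and $A_\phi(t)=\int_{-\infty}^tF_\phi$. At distance more than $C\delta$ from $u_\pm$,
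$$F(t-W'\theta)=F(t)-f(t)W'\theta+O(\delta^2),\qquad F_\phi(t)=F(t)-f(t)m_\phi(t)'\theta+O(\delta^2).\tag{3}$$
There, $fm_\phi$ and the derivative of $F\circ G_\phi^{-1}$ are Lipschitz, so symmetry of the window gives $\bar F_\phi-F_\phi=O(\delta^2)$. Within $C\delta$ of $u_\pm$, all these errors are $O(\delta)$. Hence $A_j=A_\phi(t_j)+O(\delta^2)+O_\prec(k^{-1/2})$.

For a large constant $C_0$, put $\psi(t)=\mathbf 1\{t>u_-+C_0\delta\}A_\phi(t)/F_\phi(t)$. Where $\psi\ne0$, $A_\phi\le CF_\phi^2$. So $\psi$ is bounded and has bounded variation on the range of the index, uniformly in $\phi$ and $n$. Where $\psi(t_j)=0$, $A_j\le C\delta^2$. By Lemma 1A(i) and (ii),
$$n^{-1}\sum_jY_j\big|A_j/\hat F_j-\psi(t_j)\big|\le C\delta^2+O_\prec(k^{-1/2}).$$
Here we used that only $O(n\delta)$ observations are within $C\delta$ of $u_+$. By (2), with an error of the same size, $\Psi(\phi)$ equals
$$\mathbb E\,W\big[T-F_\phi\psi+(1-F_\phi)\psi^*\big]-\mathbb E\,W(Y-F_\phi)(\psi+\psi^*),$$
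with all functions evaluated at $T=T(\phi)$.

The first bracket is $T-A_\phi(T)+A_\phi^*(T)+O(\delta^2)$. The function $t-A_\phi(t)+A_\phi^*(t)$ is constant and $\mathbb EW=0$, so the first term is $O(\delta^2)$. On $(u_-,u_+)$ we have $\psi+\psi^*=w+O(\delta)$. By (3), the second term contributes $H\theta+O(\delta^2)$. Now apply (1). □

Let $\mu$ be the smallest eigenvalue of $H$. Shrink $B_0$ so that $C|\theta|\le\mu/4$ in Lemma 3(i). Since $\hat\Sigma-I_d\prec n^{-1/2}$, w.o.p. on $B_0$,
$$|\hat M_n(\phi)-\beta_0|\le(1-\mu/2)|\theta|+2\tau^3b,\qquad |\Psi(\phi)|\ge\mu|\theta|/2-\tau^3b.\tag{4}$$

We next study the jumps. Let $e_i=\hat F_{i+1}-\hat F_i$. It equals $(Y_{i+k+1}-Y_{i-k})/K$ for $t_i\in I$, and zero otherwise. Summation by parts gives
$$\hat u_j=\frac{Y_j}{\hat F_j}\sum_{i<j}e_it_i+\frac{1-Y_j}{1-\hat F_j}\sum_{i\ge j}e_it_{i+1},\qquad J^\pi=\sum_ie_i\big(R_iW_i'+R_i^*W_{i+1}'\big).\tag{5}$$
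Along a line segment, the ordering changes by successive *swaps* of adjacent tied observations, each pair swapping at most once. On $B_1$, (5) shows that swaps outside $[u_--Cb,u_++Cb]$ change no $\hat u_j^\pi$. We ignore these swaps and identify orderings that differ only by them.

A swap of ranks $s$ and $s+1$ changes the window average attached to the observation of original rank $j$ by $\alpha_j$, where
$$\alpha_s=-\alpha_{s+1}=e_s,\qquad \alpha_{s-k}=-\alpha_{s+k+1}=(Y_{s+1}-Y_s)/K,$$
and $\alpha_j=0$ otherwise. Call these four ranks the *quadruple* of the swap, and call the swap *null* if all $\alpha_j$ vanish. Define
$$p_j=\frac{Y_jA_j}{\hat F_j^2}+\frac{(1-Y_j)A_j^*}{(1-\hat F_j)^2}.$$
By Lemma 1A(iii), $p_j\asymp1$. Let $\xi_j$ be $W_jp_j$ with $\hat F_j,A_j,A_j^*$ replaced by $\bar F_\phi(t_j),\bar A_\phi(t_j),\bar A_\phi^*(t_j)$. Put
$$\zeta_j=\xi_j-n\Delta_j\bar R_\phi(t_j)-n\Delta_{j+1}\bar R_\phi^*(t_j),$$
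$$\Xi_s=(\xi_s-\xi_{s+1})(Y_{s+k+1}-Y_{s-k})+(Y_{s+1}-Y_s)(\zeta_{s-k}-\zeta_{s+k+1}).$$

LEMMA 2A: *W.o.p., every swap at a point $\phi\in B_1$ has the following effects.*

*(i) For $|x-\phi|\le1/n$, the imputed error $\hat u_j^\pi(x)$ of the observation of original rank $j$ changes by*
$$\alpha_jp_j\big[1+O(1/(k\ell_j))\big]+O_\prec\big(q_j/(nk)\big).$$
*The average imputed error changes by $O_\prec(1/(nk))$.*

*(ii) $\Psi^\pi(\phi)$ changes by $(nK)^{-1}[\Xi_s+O_\prec(k^{-1/2}/\ell_s)]$. This change is $O_\prec(1/(nk))$, and is exactly zero for a null swap.*

*(iii) $J^\pi$ changes by $O(1/k)$.*

PROOF. Suppose $Y_j=1$, so that $\hat u_j=t_j-A_j/\hat F_j$ and $A_j=\sum_{i<j}e_i(t_j-t_i)$. Evaluating $A_j$ at $x$ instead of $\phi$ changes it by $O(\lambda(t_j)/k)$. At $x$, the two swapped index values differ by $O(1/n)$, so exchanging them changes this observation's $A_j$ by $O(1/(nk))$. As a sequence indexed by rank, $\hat F$ changes only at $s-k$ and $s+k+1$. This adds $\alpha_i\Delta_i\prec1/(nk)$ to $A_j$ for each such $i\le j$. Expanding $1/\hat F_j$ gives (i).

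At $x=\phi$, the swapped index values are equal. Multiply the changes by $(W_j-\bar W)/n$ and sum. The denominators contribute $n^{-1}\sum_j\alpha_j(W_j-\bar W)p_j$. The numerators contribute $-\sum\alpha_i(\Delta_iR_i+\Delta_{i+1}R_i^*)$, summed over $i\in\{s-k,s+k+1\}$. The remainder is $O_\prec(1/(nk^2\ell_s))$. Lemma 1A(iii) and (iv) now give the expansion in (ii). A null swap leaves every observation's imputed error at $\phi$ unchanged.

For (iii), use (5). The $R_i$ are bounded, and only $O(1)$ of the $e_i$ and $W_i$ change. $R_s$ changes by $O(1/k)$, and every other $R_i$ by $O(1/(nkb^2))$. Since $\sum|e_i|\le1/b$, the total change is $O(1/k+n^2/k^4)=O(1/k)$. □

Now fix nonrandom $x\in B_1$ and $r\in[n^{-2},n^\gamma k^{-2}]$, and let ranks refer to the ordering at $x$. Given $\mathcal T=(t_1,\dots,t_n)$, the *marks* $(W_j,Y_j)$ are independent. Gap $j$, which lies between ranks $j-1$ and $j$, is *active* if $t_j\in I$ and $\Delta_j\le8r\sup|W|$. Within distance $3r$ of $x$, swaps occur only across active gaps. A *collision* is a pair of distinct active gaps whose ranks differ by a number within 3 of $0$, $k$, or $2k$.

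LEMMA 3A: *Any $m$ consecutive gaps include $O_\prec(1+mnr)$ active ones. There are $O_\prec(1+n^3r^2)$ collisions, and every run of active gaps has length $O_\prec(1)$. Within distance $3r$ of $x$, $O_\prec(n^2r)$ pairs can swap and $O_\prec((n^2r)^d)$ orderings are admissible.*

PROOF. By Rényi (1953), for iid standard exponential variables $E_i$,
$$-\ln(1-G_x(t_j))=\sum_{i\le j}E_i/(n-i+1).\tag{6}$$
Hence, w.o.p., $\Delta_j\asymp E_j/n$ whenever $t_j\in I$. An active gap therefore has $E_j\le Cnr$. The first three claims follow from binomial tail bounds, after splitting the possible collisions into boundedly many independent families. They imply the fourth. The last holds because $m$ hyperplanes cut $\mathbb R^d$ into $O((m+1)^d)$ faces. □

Let $\Lambda=n^{-2}\mathbb Z^d$. Taking $r=\sqrt d\,n^{-2}$ shows that, simultaneously for all $\phi\in B_1$, only $O_\prec(1)$ swaps separate $\phi$ from its nearest point of $\Lambda$.

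PROOF OF LEMMA 4. By the last remark and Lemma 2A(iii), it suffices to show $J^\pi\prec\tau^4$ for the ordering at a fixed $x$. In (5), replace $R_i,R_i^*$ by $\bar R_x(t_i),\bar R_x^*(t_i)$, at a cost of $O_\prec(k^{-1/2}/b)$. Given $\mathcal T$, each mark changes the resulting sum by $O(1/k)$. So the sum is within $O_\prec(\sqrt n/k)$ of its conditional mean, which is
$$\sum_{t_i\in I}\bar e_i\big[\bar R_x(t_i)m_x(t_i)'+\bar R_x^*(t_i)m_x(t_{i+1})'\big],\qquad \bar e_i=\mathbb E[e_i\mid\mathcal T]=O(1/n).$$
For $t\ge u_--\tau b$, we have $\mathbb E[Y\mid W,T(x)=t]/\bar F_x(t)=1+O(b/\lambda(t))$. So for $t\in[u_-,u_+]$,
$$\bar R_x(t)+\bar R_x^*(t)=\mathbb EW+O(b\ln n)=O(b\ln n).$$
Also $m_x(t_{i+1})-m_x(t_i)\prec1/n$, and only $O(k)$ ranks outside $[u_-,u_+]$ have $\bar e_i\ne0$. The conditional mean is thus $O_\prec(b)$. Apply (1). □

It follows that, simultaneously for $\phi\in B_1$ with nearest grid point $x$,
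$$\Psi(\phi)-\Psi(x)\prec1/(nk).\tag{7}$$

PROOF OF LEMMA 3(ii). Let $h=n^\epsilon k^{-2}$. It suffices to prove, for nonrandom $x,y$ with $|y-x|\le h$, that
$$\Psi(y)-\Psi(x)-H(y-x)\prec\sqrt h/k+\tau^2h.\tag{8}$$
Indeed, the right side is at most $2n^{-\epsilon/2}h$. A union bound over $\Lambda$ and (7) make the estimate simultaneous for nearby pairs, and a longer segment can be cut into pieces of length at most $h/2$.

Take $r=h$ and move from $x$ to $y$. By Lemma 4, the continuous part of the change in $\Psi$ is at most $\tau^3h$. Swaps at gaps involved in collisions contribute $O_\prec((1+n^3h^2)/(nk))=O_\prec(\tau^2h)$. At any other active gap $s+1$, a swap occurs exactly when
$$\iota_s=\mathbf 1\{\Delta_{s+1}<(W_s-W_{s+1})'(y-x)\}$$
equals one, and its quadruple consists of the same observations as at $x$. In Lemma 2A(ii) we may evaluate $\Xi_s$ at $x$, with an additional error $O_\prec(nh)$.

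Applying Lemma 3A to blocks of $k$ ranks shows that the sum of $1/\ell_s$ over active gaps is $O_\prec(n^2h)$. The errors therefore total $O_\prec(h[k^{-1/2}+nh]/b)$. By (1),
$$\Psi(y)-\Psi(x)=(nK)^{-1}\sum_{s+1\text{ active}}\iota_s\Xi_s+O_\prec(\tau^2h).\tag{9}$$
Given $\mathcal T$, the sum has $O_\prec(n^2h)$ terms of size $O_\prec(1)$, and each mark enters at most four. So the first term on the right of (9) is within $O_\prec(\sqrt h/k)$ of its conditional mean.

We now compute that mean. Since $\mathbb E[Y_j\mid W_j,\mathcal T]=F(t_j-W_j'(x-\beta_0))$,
$$\mathbb E[\iota_s(Y_{s+1}-Y_s)\mid\mathcal T]=O(\tau^2b).$$
By independence of the marks, the second part of $\Xi_s$ contributes $O_\prec(\tau^2h)$.

In the first part, $\mathbb E[Y_{s+k+1}-Y_{s-k}\mid\mathcal T]=O(b)$. So the $O_\prec(bn^2h)$ active gaps within $Cb$ of $u_\pm$ contribute $O_\prec(bh)$. For the remaining active gaps in $(u_-,u_+)$, and $j=s,s+1$,
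$$\mathbb E[Y_{s+k+1}-Y_{s-k}\mid\mathcal T]=\frac Kn\Big[\frac{f(t_s)}{g_x(t_s)}+O_\prec(\tau^2)\Big],\qquad \mathbb E[\xi_j\mid W_j,\mathcal T]=W_jw(t_j)+O(b).$$
Let $D_t$ be the difference of two independent draws of $W$ given $T(x)=t$, and put $\chi(t,v)=\mathbb E[D_t\mathbf 1\{v<D_t'(y-x)\}]$. The conditional mean is then
$$n^{-2}\sum_{u_-<t_s<u_+}\frac{f(t_s)w(t_s)}{g_x(t_s)}\,\chi(t_s,\Delta_{s+1})+O_\prec(\tau^2h).\tag{10}$$

Given $t_1,\dots,t_s$, the density of $\Delta_{s+1}$ on $[0,Ch]$ is at most $Cn$ and equals $ng_x(t_s)[1+O_\prec(\tau^2)]$. By symmetry of $D_t$,
$$\int_0^\infty\chi(t,v)\,dv=\operatorname{Var}(W\mid T(x)=t)\,(y-x).$$
Replace each summand in (10) by its mean given $t_1,\dots,t_s$. By Freedman's inequality this costs $O_\prec(\sqrt h/n)$. The result is $n^{-1}\sum_sf(t_s)w(t_s)\operatorname{Var}(W\mid T(x)=t_s)(y-x)+O_\prec(\tau^2h)$. This iid average equals $H(y-x)+O_\prec(\tau^2h)$, which proves (8). □

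We turn to the lower bounds. The next lemma limits the number of locations that must be examined.

LEMMA 4A: *For each $\eta>0$, there is a nonrandom set $\mathcal X\subset\Lambda$ of at most $n^{3d/2+\eta}$ points, all within $\tau^2b/2$ of $\beta_0$, with the following property. W.o.p., every $\phi\in B_0$ with $|\Psi(\phi)|\le1/n$ has its nearest grid point in $\mathcal X$.*

PROOF. Fix $x\in B_1$ and delete one observation from a sample of size $n+1$. If its index is outside $I$, no other $\hat u_j$ changes, by (5). Otherwise, at most $2k$ window averages change, each by at most $1/K$, and each $A_j$ and $A_j^*$ changes by $O_\prec(1/n)$. By Lemma 1A, the absolute changes in the $\hat u_j$ sum to $O_\prec(1)$, and each $\hat u_j$ is $O(1)$. So replacing the $j$th observation by an independent copy changes $\Psi(x)$ by an amount $\delta_j\prec1/n$.

Since $|\Psi|\le Cn$ always, this bound passes to moments. Burkholder's (1973) inequality gives $\|\Psi(x)-\mathbb E\Psi(x)\|_p\le C_p(\sum_j\|\delta_j\|_p^2)^{1/2}$ for $p\ge2$. Hence $\Psi(x)-\mathbb E\Psi(x)\prec n^{-1/2}$.

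Let $\mathcal X$ consist of the grid points within $\tau^2b/2$ of $\beta_0$ at which $|\mathbb E\Psi(x)|\le n^{-1/2+\eta/(2d)}$. By (4) and (7), it has the stated property. By Lemma 3(ii), its diameter is $O(n^{-1/2+\eta/(2d)})$. □

LEMMA 5A: *Let $\omega$ be uniform on a cube of side $a$ in $\mathbb R^N$. Let $\Gamma$ and $Z$ be $m\times N$ matrices with $\det(\Gamma Z')\ne0$, and let $Z_1,\dots,Z_m$ be the rows of $Z$. Then $\Gamma\omega$ has density at most $(\sqrt2/a)^m\prod_i|Z_i|\,/\,|\det(\Gamma Z')|$.*

PROOF. Ball (1989) shows that every central section of the unit cube of codimension $m$ has volume at most $2^{m/2}$. By Brunn's theorem, parallel sections are no larger. So the density is at most $(\sqrt2/a)^m\det(\Gamma\Gamma')^{-1/2}$. The Cauchy-Binet formula and Hadamard's inequality give $\det(\Gamma Z')^2\le\det(\Gamma\Gamma')\prod_i|Z_i|^2$. □

To apply this lemma, we isolate regressors that do not affect the ordering. By A1 and A2, there are an interval $I_0$ inside $(u_-,u_+)$, a cube $Q\subset\mathbb R^d$, and $c_0>0$ with the following property. For $x\in B_1$ and $t\in I_0$, the law of a mark given $T(x)=t$ is at least $c_0$ times the uniform law on $Q\times\{0,1\}$.

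Give each rank a coin with heads probability $c_0$ and an auxiliary mark with this uniform law, all independent of each other and of $\mathcal T$. We may generate the sample so that rank $j$ receives its auxiliary mark whenever $t_j\in I_0$ and its coin shows heads. Call such a rank *free* if both adjacent gaps are inactive. W.o.p. there are at least $cn$ free ranks with each value of $Y$.

Let $\mathcal G$ record everything except the $W_j$ of the free ranks. Given $\mathcal G$, these $W_j$ are iid uniform on $Q$. Moreover, $\mathcal G$ determines which orderings are admissible at each point within $3r$ of $x$. Label observations by their ranks at $x$, and let $a_j^\pi$ be $\hat u_j^\pi(x)$ minus its sample average. It depends only on $\pi$, $\mathcal T$, and the responses, and
$$\Psi^\pi(x)=n^{-1}\sum_ja_j^\pi W_j .$$
If $I_0$ is short enough, Lemma 1A(iii) gives, for these orderings,
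$$c\le a_j^\pi-a_l^\pi\le C\quad\text{for free }j,l\text{ with }Y_j=0,\ Y_l=1.\tag{11}$$
Apply Lemma 5A, with $Z$ taking the difference of the averages over $cn$ free ranks of each kind. We conclude that
$$\Psi^\pi(x)\text{ has conditional density at most }Cn^{d/2}.\tag{12}$$
This remains true if we also condition on $o(n)$ of the free $W_j$.

Below, whenever we condition, we assume that the quantities being fixed have the properties already shown to hold w.o.p. Events discarded in this way, or by a concentration bound, have probability smaller than every power of $n$. They do not affect our union bounds. In factors $n^{C\eta}$ and $n^{C\eta L}$, the constant $C$ depends only on $d$.

PROOF OF LEMMA 5. Suppose $|\Psi(\phi)|<n^{-2-3\eta}$, with ordering $\pi$ and nearest grid point $x\in\mathcal X$. For $\eta\le\gamma$, Lemma 4 gives $|\Psi^\pi(x)|\le Cn^{-2-3\eta}$. With $r=\sqrt d\,n^{-2}$, there are at most $n^\eta$ candidates for $\pi$ at each $x$. By (12), the total probability is at most
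$$Cn^{3d/2+\eta}\,n^\eta\,\big(n^{1/2}n^{-2-3\eta}\big)^d\le Cn^{-\eta}.$$
This proves (i).

For (ii), take $r=\rho$. Let $x\in\mathcal X$ be the grid point nearest $z$, and let $\pi,\tilde\pi$ be the orderings at $z,\tilde z$. By Lemma 4,
$$|\Psi^\pi(x)|\le3\rho,\qquad|\Psi^{\tilde\pi}(x)|\le3\rho.\tag{13}$$
If all swaps between $z$ and $\tilde z$ are null, the conclusion follows from Lemmas 2A(ii) and 4. It therefore suffices to show that, for fixed $x$, the probability of (13) with a non-null swap between $\pi$ and $\tilde\pi$ is at most $n^{C\eta}b\,n^{-3d/2}$. The sum of these bounds over $\mathcal X$ tends to zero for small $\eta$.

Call $x$ exceptional if there is a collision, or an active gap within $C_1b$ of $u_\pm$, where $C_1$ is large. This event depends only on $\mathcal T$. By (6) and Lemma 1A(i), its probability is $O(n^3\rho^2+kn\rho)=O(n^{2\eta}b)$. There are at most $n^{C\eta}$ candidates for $\pi$, so (12) gives the required bound in this case.

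Otherwise the possible swaps have disjoint quadruples. By Lemma 2A(i), a non-null swap between $\pi$ and $\tilde\pi$ has a rank $j$ in its quadruple such that
$$|a_j^\pi-a_j^{\tilde\pi}|\ge c/k,\qquad |a_l^\pi-a_l^{\tilde\pi}|\le n^{2\eta}/(nk)\quad(l\in\mathcal F),\tag{14}$$
where $\mathcal F$ is the set of free ranks outside all quadruples. Also $t_j\in[u_-+b,u_+-b]$, so the density of $W_j$ given $(t_j,Y_j)$ is bounded.

Given $\mathcal T$, there are at most $n^{2\eta}$ choices of $j$. Fix one, and condition on everything except $W_j$, the auxiliary variables of rank $j$, and $(W_l)_{l\in\mathcal F}$. At most one possible swap involves observation $j$ itself. Allowing both states for that swap gives a list of at most $n^{C\eta}$ pairs $(\pi,\tilde\pi)$, determined by the conditioning. Keep the pairs satisfying (11) and (14).

For such a pair, the contribution of $\mathcal F$ to $\Psi^\pi(x)-\Psi^{\tilde\pi}(x)$ is within $O_\prec(n^{2\eta-3/2}/k)$ of its mean, which is less than $\rho$. So (13) confines $W_j$ to a fixed ball of radius $Cnk\rho=Cn^\eta b$. This has probability $O(n^\eta b)$. Given $W_j$, the first inequality in (13) has probability $O((\sqrt n\rho)^d)$, by (12). Multiplying these bounds and summing over the list finishes the proof. □

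PROOF OF LEMMA 6. Fix $2\le L\le L_0$ and take $r=3Lr_0$. Round a chain to grid points $x_1,\dots,x_{L+1}$. They lie within $r$ of $x=x_1\in\mathcal X$, and for $2\le i\le L$,
$$\rho_i=\min_{l<i}|x_i-x_l|\ge\rho/2 .$$
By Lemma 4, there are orderings $\pi_i$, each admissible at a point within $\sqrt d\,n^{-2}$ of $x_i$, such that
$$|\Psi^{\pi_i}(x_i)-\hat\Sigma(x_i-x_{i+1})|\le C\rho,\qquad i=1,\dots,L.\tag{15}$$
We shall show that, for nonrandom $x_1,\dots,x_{L+1}$, this event has probability at most
$$n^{C\eta L}\,n^{-3d/2}\prod_{i=2}^L\big(kn^{-2}\rho_i^{-1/2}\big)^d.\tag{16}$$

To see that (16) suffices, sum over $x_L,\dots,x_2$ in turn. The function $|v|^{-d/2}$ is locally integrable in $\mathbb R^d$, so each sum contributes at most $Ck^dr^{d/2}\le Cn^{-\epsilon d/2}$. Then sum over $x_1\in\mathcal X$. For small $\eta$, a closed chain of length $L$ has probability $O(n^{-\epsilon L/8})$. For a chain that need not be closed, there are at most $n^{2d}$ choices of $x_{L+1}$, and $n^{2d-\epsilon L_0/8}\to0$.

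*Step 1. For each $i\ge2$, we find two groups of swaps that agree near $x_1,\dots,x_{i-1}$ and disagree near $x_i$.*

Choose a unit vector $\vartheta$ with $|\vartheta'(x_l-x_i)|\ge c|x_l-x_i|$ for all $l<i$. A uniformly random direction does this with positive probability when $c$ is small in terms of $L$ and $d$. Choose its sign so that $\vartheta'(x_i-x)>0$. Let $\mathcal D$ be a small ball around a small positive multiple of $\vartheta$. We can arrange that the difference of two uniform points of $Q$ falls in $\mathcal D$ with probability at least $c$. We can also arrange that, for $D\in\mathcal D$ and $l<i$, the number $D'(x_l-x_i)$ has the sign of $\vartheta'(x_l-x_i)$ and magnitude at least $3c_1\rho_i$, for a constant $c_1>0$.

Say that $s$ has type $\pm$ if

(a) ranks $s-k,s,s+1$ receive their auxiliary marks, $(Y_{s-k},Y_s,Y_{s+1})=(1,0,1)$, and $D=W_s-W_{s+1}\in\mathcal D$

(b) $E_{s-2k},E_{s-k},E_{s-k+1},E_s\ge1$ in (6)

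(c) $\Delta_{s+1}-D'(x_i-x)\in\pm[c_1\rho_i,2c_1\rho_i]$ and $E_{s+2}\ge1$.

Take a nonrandom set of at least $cn$ ranks $s$ such that ranks $s-2k-1,\dots,s+2$ have index in $I_0$ w.o.p., and such that the sets $\{s-2k,s-k,s-k+1,s,s+1,s+2\}$ are disjoint. By independence, w.o.p. at least $cn$ of them satisfy (a) and (b).

The interval prescribed for $\Delta_{s+1}$ in (c) has length $c_1\rho_i$ and lies in $(0,4r\sup|W|]$. So, for such an $s$, given the coins, the auxiliary marks, and $E_1,\dots,E_s$, condition (c) has probability at least $cn\rho_i$. Since $n^2\rho_i\ge n^\eta/2$, sequential comparison with a binomial shows that w.o.p. each type occurs at least $N_i=\lceil cn^2\rho_i\rceil$ times. Select $N_i$ of each type, and let $P_i^\pm$ be the corresponding sets of ranks $j=s-k$. These ranks are free.

For such a $j$, gaps $j-k$, $j$, $j+1$, $s$, and $s+2$ are inactive. So its window average can change only through the swap of the original observations $s$ and $s+1$, which raises it by $1/K$. That pair is reversed at $z$ exactly when $D'(z-x)>\Delta_{s+1}$. Near $x_l$ with $l<i$, this happens exactly when $\vartheta'(x_l-x_i)>0$, whatever the type. In particular, it does not happen near $x_1$. Near $x_i$, it happens for type $-$ and not for type $+$.

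Finally, let $N_1=\lceil b^{-2}\rceil$. Let $P_1^-$ and $P_1^+$ consist of $N_1$ free ranks $j$ with $Y_j=0$ and $Y_j=1$, respectively, for which gaps $j-k$ and $j+k+1$ are inactive. Their window averages do not change. The union $P$ of all the sets $P_i^\pm$ is determined by $\mathcal G$, and $|P|\le Cb^{-2}$.

*Step 2. We linearize (15) in the regressors indexed by $P$.*

Condition on $\mathcal G$ and fix $(\pi_1,\dots,\pi_L)$. By Lemma 3A at each $x_i$, there are at most $n^\eta$ choices.

Replacing $W_j$ by the center of $Q$ for every $j\in P$ changes $\Psi^{\pi_1}(x)$ by $O_\prec(|P|^{1/2}/n)=O_\prec(1/k)$. So (15) requires the modified value to have norm at most $n^\eta/k$. This event involves only regressors outside $P$. By (12), its probability is at most
$$C\big(n^{1/2+\eta}/k\big)^d.\tag{17}$$

Now condition also on all regressors outside $P$. By (5) and Lemma 1A(ii),
$$\Psi^{\pi_l}(x_l)=n^{-1}\sum_ja_j^{\pi_l}W_j+n^{-1}\sum_{j,m}c_{jm}W_jW_m'(x_l-x),\qquad|c_{jm}|\le Cq_j/k,$$
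where the $c_{jm}$ are determined by $\mathcal G$ and $\pi_l$. Recall that $\sum q_j\le Cn$, and that $q_j\le C$ on $P$. As a polynomial in $(W_j)_{j\in P}$, this expression has a linear part in which the coefficient of $W_j$ is
$$n^{-1}\big[a_j^{\pi_l}I_d+O(nr/k)\big].\tag{18}$$
Changing one such $W_j$ moves the quadratic part by $O(|P|r/(nk))=O(r/n)$. It also moves $\hat\Sigma(x_l-x_{l+1})$ by $O(r/n)$. Both are therefore within $O_\prec(|P|^{1/2}r/n)=O_\prec(k^{-3})$ of their conditional means. By (1), this is less than $\rho$. So (15) confines each of the $L$ linear parts to a fixed ball of radius $C\rho$.

*Step 3. We bound the joint density of the linear parts.*

Let $\Gamma$ map $(W_j)_{j\in P}$ to the linear parts of
$$n\Psi^{\pi_1}(x_1)\quad\text{and}\quad nK\big[\Psi^{\pi_l}(x_l)-\Psi^{\pi_1}(x_1)\big],\quad l=2,\dots,L.$$
The orderings $\pi_1$ and $\pi_l$ differ by $O_\prec(n^2r)$ swaps, and $nr$ tends to zero at a polynomial rate. By (18) and Lemma 2A(i), the coefficient of $W_j$ in block row $l\ge2$ is $p_jI_d+o(1)$ if the window average of $j$ is raised under $\pi_l$, and $o(1)$ otherwise. By Lemma 1A, we may evaluate $p_j$ at $x$. In the first block row, the coefficient is $a_j^{\pi_1}I_d+o(1)$.

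Define $Z$ as follows. Its first block row has entries $I_d/N_1$ on $P_1^-$ and $-I_d/N_1$ on $P_1^+$. For $i\ge2$, its $i$th block row has entries $I_d/(N_ip_j)$ on $P_i^-$ and $-I_d/(N_ip_j)$ on $P_i^+$. All other entries are zero.

The blocks of $\Gamma Z'$ are bounded. By Step 1, block $(l,i)$ is $o(1)$ when $2\le l<i$, and also when $i=1<l$. Block $(i,i)$ is $I_d+o(1)$ for $i\ge2$. By (11), block $(1,1)$ is $aI_d+o(1)$ with $a\ge c$. Hence $|\det(\Gamma Z')|\ge c$.

By Lemma 5A, the joint density is at most $C\prod_iN_i^{-d/2}$. The conditional probability of (15) is thus at most
$$C\Big(\frac{n\rho}{\sqrt{N_1}}\Big)^d\prod_{i=2}^L\Big(\frac{nk\rho}{\sqrt{N_i}}\Big)^d\le C(k\rho)^d\prod_{i=2}^L\big(k\rho\,\rho_i^{-1/2}\big)^d .$$
Multiplying by (17) and by the number of choices of orderings gives (16). □

PROOF OF THEOREM 7. We may assume $\epsilon\le\gamma$, since the assertions strengthen as $\epsilon$ decreases. By (4), $\hat M_n$ maps each of $B_0$ and $B_1$ into itself, and carries $B_0$ into $B_1$ in $O(\ln n)$ iterations. By Lemma 3(ii), for $x,y\in B_1$,
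$$|\hat M_n(x)-\hat M_n(y)|\le(1-\mu/2)|x-y|+2n^{2\epsilon/3}k^{-2}.$$
Lemma 1 gives (ii).

Choose $\eta<\epsilon/5$ small enough for Lemmas 5 and 6. The step of $\hat M_n$ is $-\hat\Sigma^{-1}\Psi$, and $\hat\Sigma\to I_d$ in probability. So Lemma 5(i) gives (i).

Finally, apply Theorem 2 with $\sigma=\frac12n^{-2-3\eta}$, $\rho=n^{-2+\eta}$, and $r_0=n^{-\epsilon}k^{-2}$. Its first two conditions follow from Lemma 5, because $2\tau\rho\le\sigma/2$ for large $n$. Its third is Lemma 6. Since $(L_0+1)(2\rho/\sigma+2)=O(n^{4\eta})=o(n^\epsilon)$, this proves (iii). □
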